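\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Example}{Example}[section]
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\def\E{\mathbb E}\def\N{\mathbb N}\def\R{\mathbb R}
\def\Sc{\mathcal S}\def\Pc{\mathcal P}\def\Cc{\mathcal C}
\def\Ec{\mathcal E}\def\Tc{\mathcal T}\def\Gc{\mathcal G}
\def\eps{\varepsilon}\def\tJ{\widetilde J}\def\tW{\widetilde W}

\title{Generic Existence of Relaxed Equilibria for Finite Time-Inconsistent Markov Decision Processes without Summable Discounting}
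\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayraktar, Huang, Wang, and Zhou proved that a finite-state Markov decision process (MDP) has a stationary randomized equilibrium (a relaxed equilibrium) when discounting is summable. This excludes the hyperbolic discount function $1/(1+\kappa t)$. We treat every nonincreasing discount function that tends to zero, comparing reward streams by the overtaking criterion. The state space is finite, the action space is compact, and the data are continuous. Under a condition on the transitions, which holds whenever the action space is finite or the MDP is weakly communicating, a relaxed equilibrium exists for an open dense set of reward functions, and relaxed $\eps$-equilibria exist for all of them. The open dense set has full Lebesgue measure for finite action spaces, and is the whole space for unichain MDPs. The exceptional set cannot be removed in general: for each non-summable discount function of the above kind, we construct a communicating MDP with two actions and no relaxed equilibrium. The results also hold in continuous time, for continuous discount functions.
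\end{abstract}

\textbf{Keywords:} time inconsistency, hyperbolic discounting, Markov decision processes, relaxed controls, overtaking criterion, generic existence

\section{Introduction}
In an infinite-horizon Markov decision process (MDP), the discount function has two jobs. It describes the agent's impatience, and it makes the total reward finite. The discount functions proposed on empirical grounds do not always do the second job. A standard family is
\begin{equation}\label{hyp}
\delta(t)=(1+\kappa t)^{-\alpha},\qquad \kappa,\alpha>0;
\end{equation}
see Loewenstein and Prelec \cite{LP92}, and Mazur \cite{Mazur87} for the hyperbolic case $\alpha=1$. It is summable only if $\alpha>1$.

Non-exponential discounting makes an agent disagree with her future selves. Since Strotz \cite{Strotz55}, the usual response has been to seek an equilibrium of the game among these selves. Huang and Zhou \cite{HZ21} obtain deterministic equilibria for controlled Markov chains under concavity conditions. Ja\'skiewicz and Nowak \cite{JN21} obtain stationary randomized ones on Borel spaces, for quasi-hyperbolic discounting. Our starting point is the theorem of Bayraktar, Huang, Wang, and Zhou \cite[Theorem 2.2]{BHWZ}. It gives a stationary randomized equilibrium, called a \emph{relaxed equilibrium}, on a finite state space for a general discount function. Its hypotheses are summability of the discounted rewards, Lipschitz dependence on the action, and a cone condition on the action space. The vanishing-entropy method of \cite{BHWZ} has since been carried to diffusions by Wang, Yu, Zhang, and Zhou \cite{WYZZ26}, and to countable state spaces with unbounded rewards by Cao and Wang \cite{CW26}, who also review work on uncountable state spaces.

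The existence theorems for MDPs in \cite{HZ21,JN21,BHWZ,CW26} all rely on summability, so they do not cover \eqref{hyp} with $\alpha\le1$. Non-summable discounting has been studied in two other ways. Chen, Li, and Wang \cite{CLW26} find equilibria for stable linear-quadratic problems, where the total cost stays finite because the state decays. Stettner \cite{Stettner23} divides the cumulative reward by the cumulative discount, which gives a long-run criterion that ignores finite gains and losses. We know of no general existence theorem for relaxed equilibria of MDPs whose total rewards diverge.

In this paper, we drop summability. The discount function is only assumed to be nonincreasing with limit zero, the state space is finite, the action space is compact, and the data are continuous. The gain from a deviation is the limit of its finite-horizon gains, as in the overtaking criterion of von Weizs\"acker \cite{vW65}. For summable rewards, this gives exactly the equilibrium concept of \cite{BHWZ}. We impose one condition on the transitions, Assumption~\ref{a:exit}. It holds for every MDP with finitely many actions and for every weakly communicating MDP. Under it, relaxed $\eps$-equilibria exist for all reward functions (Theorem~\ref{t:eps}). Our main result, Theorem~\ref{t:main}, states that under the same condition exact relaxed equilibria exist for an open dense set of reward functions. This set has full measure if there are finitely many actions, and it contains all reward functions if the MDP is unichain. Theorem~\ref{t:cts} is the continuous-time counterpart.

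The restrictions in these results cannot simply be removed. For \emph{every} non-summable discount function in our class, Theorem~\ref{t:no} gives a communicating MDP with two actions and no relaxed equilibrium. Thus summability is necessary and sufficient for existence in all finite MDPs, while it is not needed for existence in almost all of them. Example~\ref{ex:bather} shows that, without Assumption~\ref{a:exit}, even $\eps$-equilibria can fail to exist on an open set of rewards.

The difficulty is a loss of continuity. Without summability, an agent ranks actions first by the long-run average reward and then by a finite remainder. Both quantities jump when the recurrent classes of the policy change, so a fixed-point theorem does not apply directly. We therefore truncate the horizon, as is also done in \cite{CLW26}. The key step is a Tauberian lemma (Lemma~\ref{l:taub}), which identifies the average reward of a limit of truncated equilibria even when new recurrent classes appear in the limit. It implies that our construction can fail only if there is an exact tie between the average rewards of different parts of the MDP. Such ties turn out to be exceptional.

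Several ingredients are classical. The two-level ranking is the analogue of the gain--bias ordering of Blackwell \cite{Blackwell62} and Veinott \cite{Veinott66}. The decomposition of the state space and the associated stopping problem follow Bather \cite{Bather73} and Ross and Varadarajan \cite{RV91}, with the terminology of de Alfaro \cite{dA97}. Forced small mistakes go back to Selten \cite{Selten75}. The use of Sard's theorem follows Harsanyi \cite{Harsanyi73} and Haller and Lagunoff \cite{HL00}.

Section~\ref{s:disc} treats discrete time and Section~\ref{s:cts} continuous time. Section~\ref{s:sharp} discusses the limits of existence. Longer proofs are in the appendix.

\section{Equilibria in Discrete Time}\label{s:disc}
Let $\Sc=\{1,\dots,d\}$ be the state space and let the action space $U$ be a nonempty compact metric space. If action $u$ is used in state $i$, the next state has law $p_i^u=(p^u_{ij})_{j\in\Sc}$. We assume that $u\mapsto p_i^u$ is continuous, and write $p_i^u(B):=\sum_{j\in B}p^u_{ij}$. Let $\Cc$ be the space of continuous real functions on $\Sc\times U$. Functions and vectors carry the supremum norm. For $y\in\R^d$ we put $\osc_Cy:=\max_Cy-\min_Cy$.

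Let $\Pc(U)$ be the set of probability measures on $U$ with the weak topology, and let $[u]$ be the point mass at $u$. The set $\Pi:=\Pc(U)^{\Sc}$ of \emph{relaxed feedback controls} is compact and metrizable. For $\pi\in\Pi$ and $\varphi\in\Cc$, set
\[
(P_\pi)_{ij}:=\int_Up^u_{ij}\,\pi(i)(du),\qquad \varphi^\pi(i):=\int_U\varphi(i,u)\,\pi(i)(du).
\]
A set $C\subseteq\Sc$ is \emph{closed under} $\pi$ if the chain $P_\pi$ cannot leave it.

A \emph{discount function} is a nonincreasing map $\delta:\N_0\to[0,1]$ with $\delta(0)=1$ and $\delta(k)\to0$. The agent values a reward that lies $k$ periods ahead by
\begin{equation}\label{f}
f_k:=\delta(k)g+h_k,\qquad g,h_k\in\Cc,\qquad \sum_{k\ge0}\|h_k\|<\infty.
\end{equation}
The main case is $h=0$. We include $h$ so that \eqref{f} contains the reward functions of \cite{BHWZ}. We regard $p$, $\delta$, and $h$ as fixed, and $g$ as a parameter. For $N\in\N$, $\mu\in\Pc(U)$, and $y\in\R^d$, define
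\[
J_N^\pi:=\sum_{k=0}^NP_\pi^kf_k^\pi,\qquad V_N^\pi:=\sum_{k=0}^{N-1}P_\pi^kf_{k+1}^\pi,\qquad H(i,\mu,y):=\int_U\big(f_0(i,u)+p_i^u\cdot y\big)\mu(du).
\]
We write $H(i,u,y)$ for $H(i,[u],y)$. If the agent uses $\pi'$ at time $0$ and $\pi$ afterwards, her expected reward up to time $N$ is $J_N^{\pi'\otimes_1\pi}(i):=H(i,\pi'(i),V_N^\pi)$.

\begin{Definition}\label{d:eq}
Let $\eps\ge0$. A control $\pi\in\Pi$ is a relaxed $\eps$-equilibrium if
\begin{equation}\label{eq}
\limsup_{N\to\infty}\Big(J_N^{\pi'\otimes_1\pi}(i)-J_N^\pi(i)\Big)\le\eps\qquad\text{for all }\pi'\in\Pi,\ i\in\Sc.
\end{equation}
For $\eps=0$, it is called a relaxed equilibrium.
\end{Definition}

If $\sum_k\|f_k\|<\infty$, the case $\eps=0$ is the definition of \cite{BHWZ}. All our fixed points come from the following lemma.

\begin{Lemma}\label{l:fp}
Let $\Pi_i\subseteq\Pc(U)$, $i\in\Sc$, be nonempty, convex, and compact. Let $\pi\mapsto y^\pi\in\R^d$ be continuous on $\prod_i\Pi_i$. Then there is $\pi\in\prod_i\Pi_i$ such that each $\pi(i)$ maximizes $H(i,\cdot,y^\pi)$ over $\Pi_i$.
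\end{Lemma}
\begin{proof}
The function $H(i,\mu,y)$ is jointly continuous, and affine in $\mu$. So the map that sends $\pi$ to the product of the sets of maximizers has a closed graph and nonempty convex values. Such a map of a compact convex subset of a locally convex space into itself has a fixed point, by the Kakutani--Fan--Glicksberg theorem \cite{Glicksberg52}.
\end{proof}

Taking $\Pi_i=\Pc(U)$ and $y^\pi=\lim_NV_N^\pi$, which is a uniform limit in the summable case, gives \cite[Theorem 2.2]{BHWZ} without its Lipschitz and cone conditions. This step is routine, and we record it only for later use.

\begin{Proposition}\label{p:sum}
If $\sum_k\|f_k\|<\infty$, a relaxed equilibrium exists.
\end{Proposition}

In general we must separate the divergent part of $V_N^\pi$. For a stochastic matrix $P$, let $P^*:=\lim_n\frac1n\sum_{k<n}P^k$. This is the spectral projection of $P$ for the eigenvalue $1$, and $I-P+P^*$ is invertible. Put
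\[
\rho^\pi:=P_\pi^*g^\pi,\quad z^\pi:=(I-P_\pi+P_\pi^*)^{-1}g^\pi,\quad a_N(\zeta):=\sum_{k=0}^{N-1}\delta(k+1)\zeta^k,\quad \Delta_N:=a_N(1).
\]
Thus $\rho^\pi$ is the long-run average reward, and $g^\pi=\rho^\pi+(I-P_\pi)z^\pi$. We have
\begin{align}
V_N^\pi&=a_N(P_\pi)g^\pi+\sum_{k<N}P_\pi^kh^\pi_{k+1},\label{V}\\
a_N(P)(I-P)&=I-\sum_{k<N}\big(\delta(k)-\delta(k+1)\big)P^k-\delta(N)P^N.\label{parts}
\end{align}
Hence, as $N\to\infty$,
\begin{equation}\label{W}
V_N^\pi-\Delta_N\rho^\pi\to W^\pi:=z^\pi-\sum_{k\ge0}\big(\delta(k)-\delta(k+1)\big)P_\pi^kz^\pi+\sum_{k\ge0}P_\pi^kh^\pi_{k+1}.
\end{equation}
Since $P_\pi\rho^\pi=\rho^\pi$, it follows that
\begin{equation}\label{gain}
J_N^{\pi'\otimes_1\pi}(i)-J_N^\pi(i)=\Delta_N(P_{\pi'}\rho^\pi-\rho^\pi)(i)+H(i,\pi'(i),W^\pi)-H(i,\pi(i),W^\pi)+o(1).
\end{equation}
In particular, the upper limit in \eqref{eq} is a limit in $[-\infty,\infty]$, so using a lower limit would give the same equilibria.

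Call $y\in\R^d$ \emph{excessive} if $p_i^u\cdot y\le y(i)$ for all $(i,u)$, and let $U^y(i):=\{u\in U:p_i^u\cdot y=y(i)\}$. The next result is immediate from \eqref{gain}.

\begin{Proposition}\label{p:char}
Let $\sum_k\delta(k)=\infty$. Then $\pi$ is a relaxed $\eps$-equilibrium if and only if $\rho^\pi$ is excessive and
\[
H(i,u,W^\pi)\le H(i,\pi(i),W^\pi)+\eps\qquad\text{for all }i\in\Sc,\ u\in U^{\rho^\pi}(i).
\]
\end{Proposition}

Although $W^\pi$ may be discontinuous in $\pi$, it solves an equation with continuous data. Set $M:=\|g\|+2\sum_k\|h_k\|$ and
\[
b_N^\pi:=J_N^\pi-V_N^\pi=\sum_{k<N}P_\pi^k(f_k-f_{k+1})^\pi+P_\pi^Nf_N^\pi,\qquad b^\pi:=\sum_{k\ge0}P_\pi^k(f_k-f_{k+1})^\pi.
\]
As $\delta$ is monotone, the norms of $f_0$, $b_N^\pi$, and $b^\pi$ are at most $M$. Moreover,
\begin{equation}\label{poisson}
H(i,\pi(i),V_N^\pi)=V_N^\pi(i)+b_N^\pi(i),\qquad H(i,\pi(i),W^\pi)=W^\pi(i)+b^\pi(i).
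\end{equation}

\begin{Remark}\label{r:facts}
We will use the following consequences of these formulas.
\begin{itemize}
\item[(a)] If $g_n\to g$, $\pi_n\to\pi$, and $N_n\to\infty$, then $b^{\pi_n}_{N_n}$, computed with $g_n$, converges to $b^\pi$.
\item[(b)] Let $C$ be closed under $\pi$. The values of $V_N^\pi$, $\rho^\pi$, $W^\pi$ on $C$ depend only on the control and rewards on $C$. If $H(i,\pi(i),v)=v(i)+b^\pi(i)$ on $C$, then $v-W^\pi=P_\pi^*(v-W^\pi)$ on $C$. In particular, $v-W^\pi$ is constant on each recurrent class in $C$.
\item[(c)] On a set of controls that all have the same recurrent classes, $P_\pi^*$ is continuous in $\pi$, because stationary laws and absorption probabilities solve nonsingular linear systems. By \eqref{W}, so is $W^\pi$.
\end{itemize}
\end{Remark}

\subsection{Decomposition of the State Space}
An \emph{end component} is a set $C\subseteq\Sc$ that is a recurrent class of some control. We fix one such control $\nu_C$, and put $U_C(i):=\{u:p_i^u(C)=1\}$ for $i\in C$. The union of two intersecting end components is an end component: average the two controls on the intersection. So the maximal end components are pairwise disjoint. Let $\Ec$ denote their collection.

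The \emph{blocks} are the members of $\Ec$, together with the singletons formed by the remaining states. An \emph{exit} of a block $E$ is a pair $(i,u)$ with $i\in E$ and $p_i^u(E)<1$. For a block outside $\Ec$, every action gives an exit.

\begin{Assumption}\label{a:exit}
For each $E\in\Ec$, the probability $p_i^u(\Sc\setminus E)$ is bounded away from zero over the exits $(i,u)$ of $E$. Equivalently, the set of exits of each block is compact.
\end{Assumption}

\begin{Lemma}\label{l:blocks}
\begin{itemize}
\item[(a)] There is a constant $K_0$ such that, for every end component $C$ and every $a\ge0$, the inequality $P_{\nu_C}y\le y+a$ on $C$ implies $\osc_Cy\le K_0a$.
\item[(b)] Every nonempty union $B$ of blocks contains a block all of whose exits satisfy $p_i^u(B)<1$.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) For the chain $X$ under $\nu_C$ started at $i\in C$, the process $y(X_k)-ak$ is a supermartingale. Stopping it at the hitting time $\tau_j$ of $j\in C$ gives $y(j)\le y(i)+a\E_i[\tau_j]$.

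(b) Suppose that each block $E\subseteq B$ has an exit $(i_E,u_E)$ with $p_{i_E}^{u_E}(B)=1$. On such a block in $\Ec$, let $\pi=\nu_E$, except that $\pi(i_E)=\frac12(\nu_E(i_E)+[u_E])$. On the other blocks of $B$, let $\pi(i_E)=[u_E]$. Then $B$ is closed under $\pi$, so it contains a recurrent class $C$. This class lies in some $E\in\Ec$ with $E\subseteq B$. It is closed under $\nu_E$, so $C=E$. But $E$ is not closed under $\pi$.
\end{proof}

\begin{Remark}\label{r:classes}
Assumption~\ref{a:exit} holds if $U$ is finite. It also holds if the MDP is \emph{weakly communicating}, meaning that $\Ec$ has one element: by Lemma~\ref{l:blocks}(b) with $B=\Sc$, that element has no exit. This covers \emph{communicating} MDPs, for which $\Ec=\{\Sc\}$. It also covers \emph{unichain} MDPs, in which every control has a single recurrent class, so that any two end components intersect.
\end{Remark}

Suppose that the agent may settle in any $E\in\Ec$ and then earn the average reward $c_E$. For $c=(c_E)\in\R^{\Ec}$, let $R(c)$ be the pointwise infimum of all excessive $y$ such that $y\ge c_E$ on each $E\in\Ec$. Any such $y$ satisfies $y\ge P_\pi^*y\ge\min_Ec_E$ for any $\pi$. So $R(c)$ is finite, and it is the smallest such $y$. It is constant on blocks by Lemma~\ref{l:blocks}(a). The map $R$ is monotone and commutes with adding constants, so it is continuous.

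Call a block \emph{terminal for $c$} if it has no exit $(i,u)$ with $u\in U^{R(c)}(i)$. For $E\in\Ec$, let
\[
\Tc_E:=\{c\in\R^\Ec:\ R(c)=c_E\text{ on }E,\text{ and $E$ is not terminal for }c\}.
\]
These are the vectors for which staying in $E$ and leaving $E$ are equally good.

\begin{Lemma}\label{l:stop}
Let Assumption~\ref{a:exit} hold.
\begin{itemize}
\item[(a)] If a block $E$ is terminal for $c$, then $E\in\Ec$ and $R(c)=c_E$ on $E$.
\item[(b)] Each $\Tc_E$ is closed, and meets every line parallel to the $c_E$-axis in at most one point.
\end{itemize}
\end{Lemma}
\begin{proof}
(a) By compactness of the exits, $R(c)-\eta1_E$ is excessive for small $\eta>0$. This contradicts minimality unless $E\in\Ec$ and $R(c)=c_E$ on $E$.

(b) Closedness follows from continuity of $R$ and compactness of the exits. Suppose that $c,c'\in\Tc_E$ differ only in that $c_E<c'_E$. Then $y:=R(c')-R(c)$ is positive on $E$. Let $B$ be the union of the blocks on which $y$ is maximal. No block in $B$ is terminal for $c'$. Indeed, $E$ is not, and on a terminal block $E'\ne E$ we have $R(c')=c_{E'}\le R(c)$. So each block in $B$ has an exit $(i,u)$ with $u\in U^{R(c')}(i)$. As $R(c)$ is excessive, this exit satisfies $p_i^u\cdot y\ge y(i)$, and hence $p_i^u(B)=1$. This contradicts Lemma~\ref{l:blocks}(b).
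\end{proof}

\subsection{Existence of Relaxed $\eps$-Equilibria}
Forcing the agent to make small mistakes fixes the recurrent classes and restores continuity. In Appendix~\ref{A:eps} we show that the total cost of these mistakes can be made small, although it accumulates over an infinite horizon.

\begin{Theorem}\label{t:eps}
Let $\delta$ be any discount function and let Assumption~\ref{a:exit} hold. For every $g\in\Cc$ and every $\eps>0$, a relaxed $\eps$-equilibrium exists.
\end{Theorem}

\subsection{Existence of Relaxed Equilibria}
Exact equilibria require a passage to the limit, in which recurrent classes may split. The next lemma controls the average reward in this situation. It is proved in Appendix~\ref{A:taub}. Note that $P_n^*$ need not converge to $P^*$.

\begin{Lemma}\label{l:taub}
Let $\sum_k\delta(k)=\infty$. Let $P_n\to P$ be stochastic matrices of a fixed order, let $s_n\to s$ be vectors, and let $N_n\to\infty$. If $a_{N_n}(P_n)s_n$ is bounded, then $P^*s=0$.
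\end{Lemma}

For an end component $C$, call $\pi$ a \emph{local equilibrium on $C$} if $C$ is a recurrent class of $\pi$ and
\begin{equation}\label{local}
H(i,u,W^\pi)\le H(i,\pi(i),W^\pi)\qquad\text{for all }i\in C,\ u\in U_C(i).
\end{equation}
Then $\rho^\pi$ is constant on $C$. Let $\Lambda_C(g)$ be the set of constants obtained in this way. For $E\in\Ec$, let $L_E(g)$ be the union of $\Lambda_C(g)$ over the end components $C\subseteq E$.

\begin{Lemma}\label{l:limit}
Let $\sum_k\delta(k)=\infty$ and let $C$ be an end component. Let $g_n\to g$, $\pi_n\to\pi$, and $N_n\to\infty$. Write $V_n$ and $H_n$ for $V^{\pi_n}_{N_n}$ and $H$ computed with $g_n$. Suppose that $C$ is closed under each $\pi_n$, that $V_n(i_0)/\Delta_{N_n}\to c$ for some $i_0\in C$, and that
\begin{equation}\label{almost}
\max_{u\in U_C(i)}H_n(i,u,V_n)\le H_n(i,\pi_n(i),V_n)+o(1),\qquad i\in C.
\end{equation}
Then $C$ is closed under $\pi$, we have $\rho^\pi=c$ on $C$, and $c\in\Lambda_{C'}(g)$ for every recurrent class $C'\subseteq C$ of $\pi$. If there is only one such class, then \eqref{local} holds.
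\end{Lemma}
\begin{proof}
Closedness passes to the limit, and we restrict all vectors and matrices to $C$. By \eqref{almost} and \eqref{poisson}, $P_{\nu_C}V_n\le V_n+2M+o(1)$. So $v_n:=V_n-V_n(i_0)$ is bounded, by Lemma~\ref{l:blocks}(a). Put $c_n:=V_n(i_0)/\Delta_{N_n}$. By \eqref{V}, the vector $a_{N_n}(P_{\pi_n})(g_n^{\pi_n}-c_n)$ differs from $v_n$ by a bounded amount. Lemma~\ref{l:taub} now gives $\rho^\pi=c$.

Let $v$ be a limit point of $(v_n)$. By \eqref{almost}, \eqref{poisson}, and Remark~\ref{r:facts}(a),
\[
H(i,u,v)\le H(i,\pi(i),v)=v(i)+b^\pi(i),\qquad i\in C,\ u\in U_C(i).
\]
By Remark~\ref{r:facts}(b), $v-W^\pi$ is constant on each recurrent class $C'\subseteq C$, and on all of $C$ if there is only one. Since $U_{C'}(i)\subseteq U_C(i)$, the remaining claims follow.
\end{proof}

\begin{Definition}\label{d:nd}
A function $g\in\Cc$ is nondegenerate if
\begin{itemize}
\item[(i)] $\Lambda_C(g)\cap\Lambda_{C'}(g)=\emptyset$ whenever $C,C'$ are disjoint end components in the same block, and
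\item[(ii)] $\prod_{E'\in\Ec}L_{E'}(g)$ meets none of the sets $\Tc_E$.
\end{itemize}
\end{Definition}

The next two propositions are proved in Appendices~\ref{A:nd} and~\ref{A:gen}.

\begin{Proposition}\label{p:nd}
Let $\sum_k\delta(k)=\infty$ and let Assumption~\ref{a:exit} hold. If $g$ is nondegenerate, a relaxed equilibrium exists.
\end{Proposition}

\begin{Proposition}\label{p:gen}
Let $\sum_k\delta(k)=\infty$ and let Assumption~\ref{a:exit} hold. The nondegenerate functions form an open dense subset of $\Cc$. If $U$ is finite, its complement is Lebesgue null.
\end{Proposition}

We can now state the main result.

\begin{Theorem}\label{t:main}
Let $\delta$ be any discount function and let Assumption~\ref{a:exit} hold. There is an open dense set $\Gc\subseteq\Cc$, depending on $p$, $\delta$, and $h$, such that a relaxed equilibrium exists for every $g\in\Gc$. If $U$ is finite, $\Cc\setminus\Gc$ is Lebesgue null. If the MDP is unichain, $\Gc=\Cc$.
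\end{Theorem}
\begin{proof}
If $\delta$ is summable, take $\Gc=\Cc$ and use Proposition~\ref{p:sum}. Otherwise, let $\Gc$ be the set of nondegenerate functions and use Propositions~\ref{p:nd} and~\ref{p:gen}. In the unichain case there are no disjoint end components, and the only member of $\Ec$ has no exit (Remark~\ref{r:classes}). Both conditions of Definition~\ref{d:nd} then hold for all $g$.
\end{proof}

Assumption~\ref{a:exit} can fail when the agent picks the transition probabilities directly from a polytope, a special case of the model in \cite{HZ21}. Dense existence persists in that setting.

\begin{Corollary}\label{c:poly}
Suppose that the convex hull of $\{p_i^u:u\in U\}$ is a polytope for each $i$. Then, for any discount function, a relaxed equilibrium exists for a dense set of $g\in\Cc$.
\end{Corollary}
\begin{proof}
We may assume $\sum_k\delta(k)=\infty$. Consider finite sets $A\subseteq U$ whose actions produce all vertices of these polytopes. For $\varphi\in\Cc$, let $\varphi_A(i,u)$ be the maximum of $\int\varphi(i,a)\mu(da)$ over $\mu\in\Pc(A)$ with $\int p_i^a\mu(da)=p_i^u$. As the value of a linear program, it is continuous in $u$. It increases with $A$, and $\varphi_A\ge\varphi$ on $\Sc\times A$.

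Fix $g$ and $\eta>0$. Adding a point $u$ to $A$ makes $(f_0)_A>f_0-\eta$ near $u$. By compactness, we can choose $A$ so that this holds everywhere. By Theorem~\ref{t:main} and Tietze's theorem, there is $g'\in\Cc$ with $\|g'-g\|\le\eta$ for which the MDP with action space $A$ has a relaxed equilibrium $\pi$. Put $\varphi:=g'+h_0$ and $g'':=\min\{\varphi,\varphi_A\}-h_0$. Then $g''=g'$ on $\Sc\times A$, and $\|g''-g\|\le4\eta$. Under $g''$, each action is matched by a mixture on $A$ with the same transition law and at least the same immediate reward. So no pure deviation from $\pi$ is profitable, which suffices by Proposition~\ref{p:char}.
\end{proof}

\section{Equilibria in Continuous Time}\label{s:cts}
Now let each action $u$ determine a rate matrix $q^u$, continuous in $u$. Let $Q_\pi$ be the matrix with rows $\int_Uq_i^u\,\pi(i)(du)$. In this section a discount function is a continuous nonincreasing map $\delta:[0,\infty)\to[0,1]$ with $\delta(0)=1$ and limit zero. The reward is $f_t=\delta(t)g+h_t$, where $t\mapsto h_t\in\Cc$ is continuous and $\int_0^\infty\|h_t\|dt<\infty$. For $0<s<T$, put
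\[
\tJ_T^\pi:=\int_0^Te^{tQ_\pi}f_t^\pi\,dt,\qquad \tJ_T^{\pi'\otimes_s\pi}:=\tJ_s^{\pi'}+e^{sQ_{\pi'}}\int_s^Te^{(t-s)Q_\pi}f_t^\pi\,dt.
\]

\begin{Definition}
A control $\pi\in\Pi$ is a relaxed $\eps$-equilibrium in continuous time if
\begin{equation}\label{ceq}
\limsup_{s\downarrow0}\frac1s\limsup_{T\to\infty}\Big(\tJ_T^{\pi'\otimes_s\pi}(i)-\tJ_T^\pi(i)\Big)\le\eps\qquad\text{for all }\pi'\in\Pi,\ i\in\Sc.
\end{equation}
For $\eps=0$, it is called a relaxed equilibrium.
\end{Definition}

For integrable rewards and $\eps=0$, this is the notion used in \cite[Section 3]{BHWZ}. We reduce it to discrete time by uniformization, which is classical for exponential discounting \cite{Serfozo79}. Fix $\beta>0$ with $\beta\ge\max_{i,u}|q_{ii}^u|$. Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the jump times of a Poisson process with rate $\beta$. With $e_i$ the $i$th unit vector, define
\begin{equation}\label{unif}
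p_i^u:=e_i+q_i^u/\beta,\qquad\hat\delta(k):=\E[\delta(\tau_k)],\qquad\hat h_k:=\E[h_{\tau_k}].
\end{equation}
Then $\hat\delta$ is a discrete discount function. The densities of $\tau_1,\tau_2,\dots$ sum to $\beta$, so $\sum_{k\ge1}\hat\delta(k)=\beta\int_0^\infty\delta(t)dt$ and $\sum_k\|\hat h_k\|<\infty$. Whether $p$ satisfies Assumption~\ref{a:exit} does not depend on $\beta$.

\begin{Proposition}\label{p:unif}
For every $\eps\ge0$, the relaxed $\eps$-equilibria in continuous time are exactly those of the discrete-time MDP with data $(p,\hat\delta,g,\hat h)$.
\end{Proposition}

The proof is in Appendix~\ref{A:unif}. Together with Theorems~\ref{t:eps} and~\ref{t:main}, it gives the following.

\begin{Theorem}\label{t:cts}
Let $p$ in \eqref{unif} satisfy Assumption~\ref{a:exit}. In continuous time, relaxed $\eps$-equilibria exist for all $g\in\Cc$ and $\eps>0$, and relaxed equilibria exist for all $g$ in an open dense subset of $\Cc$. This subset has full measure if $U$ is finite, and equals $\Cc$ if the MDP is unichain.
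\end{Theorem}

\section{Discussion: Can the Restrictions Be Removed?}\label{s:sharp}
\subsection{The Exceptional Rewards}
One might hope that the exceptional set in Theorem~\ref{t:main} is empty, at least when $\Delta_N$ grows slowly. The next result rules this out.

\begin{Theorem}\label{t:no}
For a discount function $\delta$, the following are equivalent.
\begin{itemize}
\item[(a)] $\sum_k\delta(k)<\infty$.
\item[(b)] Every finite MDP with rewards $f_k=\delta(k)g$ has a relaxed equilibrium.
\item[(c)] Every communicating finite MDP with two actions and rewards $f_k=\delta(k)g$ has a relaxed equilibrium.
\end{itemize}
The same holds in continuous time, with $\int_0^\infty\delta(t)dt<\infty$ in place of (a).
\end{Theorem}

The counterexample is constructed in Appendix~\ref{A:no}. Its two actions can be replaced by two disjoint intervals on which the data are constant. It then satisfies the Lipschitz and cone conditions of \cite{BHWZ}, so summability is the only hypothesis of \cite[Theorem 2.2]{BHWZ} that fails.

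\subsection{The Condition on Exits}
The following example is of the type introduced by Bather \cite{Bather73} for average rewards. It shows that Assumption~\ref{a:exit} cannot be deleted from Theorem~\ref{t:eps} or Theorem~\ref{t:main}.

\begin{Example}\label{ex:bather}
Let $\sum_k\delta(k)=\infty$, $\Sc=\{1,2,3\}$, and $U=[0,1/2]$. States $2$ and $3$ are absorbing, and $p_1^u=(1-u-u^2,u,u^2)$. Take $g$ in the open set on which every value of $g(2,\cdot)$ exceeds every value of $g(1,\cdot)$ and $g(3,\cdot)$. Under any $\pi$, the chain started at $1$ either stays there forever or reaches $3$ with positive probability. Hence $\rho^\pi(1)<\rho^\pi(2)$, and
\[
p_1^u\cdot\rho^\pi-\rho^\pi(1)=u\big(\rho^\pi(2)-\rho^\pi(1)\big)+O(u^2)>0
\]
for small $u>0$. By Proposition~\ref{p:char}, there is no relaxed $\eps$-equilibrium for any $\eps\ge0$.
\end{Example}

\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{t:eps}}\label{A:eps}
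By Proposition~\ref{p:sum}, we may assume $\sum_k\delta(k)=\infty$. Fix $\eta\in(0,1/4)$. A second parameter $\theta\in(0,1/4)$ will be chosen later.

\emph{Step 1: the admissible controls.} For $E\in\Ec$, consider the controls with
\[
\pi(i)\in(1-\eta)\Pc(U_E(i))+\eta\nu_E(i),\qquad i\in E.
\]
They all have $E$ as a recurrent class, so $W^\pi1_E$ is continuous on them by Remark~\ref{r:facts}(b),(c). Let $\pi^E$ be given by Lemma~\ref{l:fp} for these controls and $y^\pi=W^\pi1_E$. Let $c_E$ be the value of $\rho^{\pi^E}$ on $E$. Put $\rho:=R(c)$, and let $F$ be the union of the blocks that are terminal for $c$.

For each nonterminal $E\in\Ec$, choose an exit $(i_E,u_E)$ with $u_E\in U^\rho(i_E)$. Let $\xi(i_E):=[u_E]$, and $\xi(i):=\nu_E(i)$ for the other $i\in E$. Define
\[
\Pi_i:=\begin{cases}\{\pi^E(i)\},&i\in E,\ E\text{ terminal},\\
(1-\eta-\theta)\Pc(U^\rho(i))+\eta\nu_E(i)+\theta\xi(i),&i\in E\in\Ec,\ E\text{ nonterminal},\\
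\Pc(U^\rho(i)),&\text{otherwise}.\end{cases}
\]
These sets are nonempty by Lemma~\ref{l:stop}(a). Every $\pi\in\prod_i\Pi_i$ satisfies $P_\pi\rho=\rho$.

\emph{Step 2: the time spent outside $F$.} By repeated use of Lemma~\ref{l:blocks}(b) and compactness of the exits, there are $\kappa\in(0,1]$ and an ordering $E_1,\dots,E_m$ of the blocks such that every exit of $E_l$ gives mass at least $\kappa$ to $E_1\cup\dots\cup E_{l-1}$. Let $\phi:=(2/\kappa)^m(1-(\kappa/2)^l)$ on $E_l$. Then $\phi\ge0$, and $p_i^u\cdot\phi\le\phi(i)-1$ for every exit $(i,u)$.

Let $\pi\in\prod_i\Pi_i$, and let $x(i)$ be the mass that $\pi(i)$ gives to exits. Then $P_\pi\phi\le\phi-x$, so $\sum_{k\ge0}P_\pi^kx\le\phi$. From any state of a nonterminal $E\in\Ec$, the $\nu_E$-part of $\pi$ leads to $i_E$ within $d-1$ steps with a probability bounded below in terms of $\eta$. On blocks outside $\Ec$ we have $x=1$. Hence $\sum_{k<d}P_\pi^kx\ge\alpha\theta1_{\Sc\setminus F}$, with $\alpha>0$ independent of $\theta$ and $\pi$. It follows that
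\begin{equation}\label{time}
\sum_{k\ge0}P_\pi^k1_{\Sc\setminus F}\le K/\theta,\qquad K:=d\|\phi\|/\alpha.
\end{equation}
So the recurrent classes of $\pi$ are the terminal blocks. By Lemma~\ref{l:stop}(a), $\rho^\pi=P_\pi^*\rho=\rho$.

Let $z$ equal $z^{\pi^E}$ on each terminal $E$ and vanish off $F$. The vector $y:=g^\pi-\rho-(I-P_\pi)z$ vanishes on $F$, and it is bounded uniformly in $\theta$ and $\pi$. By \eqref{V}, \eqref{parts}, and \eqref{time}, for every $n\in\N$,
\[
\|W^\pi\|\le2\|z\|+\sum_k\|h_k\|+\|y\|\big(n+\delta(n)K/\theta\big).
\]
Since $\delta(n)\to0$, we get $\theta\sup_\pi\|W^\pi\|\to0$ as $\theta\downarrow0$. Fix $\theta$ so that $2\theta(M+\|W^\pi\|)\le\eta$ on $\prod_i\Pi_i$.

\emph{Step 3: the gain from deviating.} By Remark~\ref{r:facts}(c), Lemma~\ref{l:fp} applies with $y^\pi=W^\pi$. Let $\pi$ be the resulting control. Put
\[
G_i(\mu):=H(i,\mu,W^\pi)-W^\pi(i),\qquad G_i^*:=\max_{u\in U^\rho(i)}G_i([u]),\qquad r_i:=G_i^*-G_i(\pi(i))\ge0.
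\]
On blocks outside $\Ec$ we have $r_i=0$. Let $i\in E\in\Ec$. If $E$ is terminal, then $U^\rho(i)=U_E(i)$ and $r_i=\eta(G_i^*-G_i(\nu_E(i)))$. Otherwise there is an additional term $\theta(G_i^*-G_i(\xi(i)))\le\eta$. By \eqref{poisson}, $G_i^*=r_i+b^\pi(i)$. So in both cases
\begin{equation}\label{regret}
0\le(1-\eta)r_i\le\eta\big(M+1-G_i(\nu_E(i))\big).
\end{equation}
In particular, $P_{\nu_E}W^\pi\le W^\pi+2M+1$ on $E$. Lemma~\ref{l:blocks}(a) gives $\osc_EW^\pi\le K_0(2M+1)$, and thus $G_i(\nu_E(i))\ge-M-K_0(2M+1)$. Substituting in \eqref{regret} yields $r_i\le2\eta(2M+1)(K_0+1)$. For small $\eta$, Proposition~\ref{p:char} shows that $\pi$ is a relaxed $\eps$-equilibrium.\qed

\subsection{Proof of Lemma~\ref{l:taub}}\label{A:taub}
We need a bound on functions of a matrix that remains uniform as its eigenvalues approach the unit circle. Resolvent estimates of the kind used here are known; see Davies and Simon \cite{DS06} and Nikolski \cite{Nikolski06}. We include a short proof. In this subsection $\pi$ is the usual constant.

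\begin{Lemma}\label{l:calc}
Let $T$ be an operator with $\|T\|\le1$ on a complex normed space of dimension $m\ge1$. Suppose that its eigenvalues $\lambda_1,\dots,\lambda_m$, listed with algebraic multiplicity, satisfy $\epsilon_j:=1-|\lambda_j|>0$. Let $\Omega$ be the union of the open discs $D_j$ with center $\lambda_j$ and radius $\epsilon_j/2$. If $\varphi$ is holomorphic near $\overline\Omega$, then $\|\varphi(T)\|\le m15^m\max_{\overline\Omega}|\varphi|$.
\end{Lemma}
\begin{proof}
Let $B_j(\zeta):=(\zeta-\lambda_j)/(1-\bar\lambda_j\zeta)$ and $S_j:=(1-|\lambda_j|^2)(I-\bar\lambda_jT)^{-1}$. The Neumann series gives $\|S_j\|\le2$, so $B_j(T)=-\lambda_jI+TS_j$ has norm at most $3$. Also,
\[
B_j(\zeta)I-B_j(T)=(\zeta I-T)\frac{S_j}{1-\bar\lambda_j\zeta}.
\]
By the Cayley--Hamilton theorem, $\prod_jB_j(T)=0$. Telescoping gives, for $\zeta\in\partial\Omega$,
\[
\Big(\prod_jB_j(\zeta)\Big)(\zeta I-T)^{-1}=\sum_{j=1}^m\Big(\prod_{l<j}B_l(\zeta)\Big)\frac{S_j}{1-\bar\lambda_j\zeta}\prod_{l>j}B_l(T).
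\]
The right side has norm at most $3^m/(1-|\zeta|)$. On $\partial\Omega$ we have $|\zeta-\lambda_j|\ge\epsilon_j/2$ for all $j$. Hence $|1-\bar\lambda_j\zeta|\le2\epsilon_j+|\zeta-\lambda_j|\le5|\zeta-\lambda_j|$, that is, $|B_j(\zeta)|\ge1/5$. Therefore
\[
\|(\zeta I-T)^{-1}\|\le\frac{15^m}{1-|\zeta|},\qquad\zeta\in\partial\Omega.
\]
The part of $\partial\Omega$ on $\partial D_j$ has length at most $\pi\epsilon_j$, and $1-|\zeta|\ge\epsilon_j/2$ there. Cauchy's formula over $\partial\Omega$ gives the claim.
\end{proof}

We turn to Lemma~\ref{l:taub}. Let $d$ be the order of the matrices, and put $x_n:=a_{N_n}(P_n)s_n$. Choose a closed disc centered at $1$ that contains no other eigenvalue of $P$. Let $\Theta_n$ be the spectral projection of $P_n$ for its eigenvalues in this disc. These eigenvalues tend to $1$, and $\Theta_n\to P^*$. It therefore suffices to show $\Theta_ns_n\to0$.

We have $P_n^*s_n=P_n^*x_n/\Delta_{N_n}\to0$. It remains to treat those $n$ for which $\Theta_n':=\Theta_n-P_n^*$ is nonzero. Let $T_n$ be the restriction of $P_n$ to the range of $\Theta_n'$ in $\mathbb C^d$. Then $\|T_n\|\le1$, its eigenvalues differ from $1$ and tend to $1$, and $a_{N_n}(T_n)\Theta_n's_n=\Theta_n'x_n$ is bounded. So it is enough to prove that $a_{N_n}(T_n)$ is invertible for large $n$, with
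\begin{equation}\label{inverse}
\|a_{N_n}(T_n)^{-1}\|\to0.
\end{equation}

By a theorem of Dmitriev and Dynkin \cite{DD46} (see also \cite{Gorban13}), every eigenvalue $\lambda$ of a stochastic matrix of order $d\ge2$ satisfies $|\operatorname{Im}\lambda|\le\cot(\pi/d)(1-\operatorname{Re}\lambda)$. Thus $|1-\lambda|\le K(1-\operatorname{Re}\lambda)$ with $K:=1/\sin(\pi/d)$. If $|1-\lambda|\le1/K$, then
\[
2(1-|\lambda|)\ge1-|\lambda|^2=2(1-\operatorname{Re}\lambda)-|1-\lambda|^2\ge|1-\lambda|/K.
\]
So Lemma~\ref{l:calc} applies to $T_n$ for large $n$. Let $\Omega_n$ be the corresponding union of discs. For $\zeta\in\overline{D_j}$ we have $1-|\zeta|\ge\epsilon_j/2$ and $|1-\zeta|\le(2K+\frac12)\epsilon_j$. Hence
\begin{equation}\label{stolz}
|1-\zeta|\le(4K+1)(1-|\zeta|)\quad\text{on }\overline{\Omega_n},\qquad r_n:=\min_{\overline{\Omega_n}}|\zeta|\to1.
\end{equation}

Next, write $(1-\zeta)a_N(\zeta)=\sum_{k=1}^N\gamma_k(1-\zeta^k)$, where $\gamma_k:=\delta(k)-\delta(k+1)$ for $k<N$ and $\gamma_N:=\delta(N)$. All $\gamma_k$ are nonnegative. Taking real parts, we get for $|\zeta|<1$
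\[
|1-\zeta|\,|a_N(\zeta)|\ge\sum_{k=1}^N\gamma_k(1-|\zeta|^k)=(1-|\zeta|)\,a_N(|\zeta|).
\]
By \eqref{stolz}, $|a_{N_n}|\ge a_{N_n}(r_n)/(4K+1)$ on $\overline{\Omega_n}$. By Fatou's lemma, $a_{N_n}(r_n)\to\infty$. Lemma~\ref{l:calc} with $\varphi=1/a_{N_n}$ now proves \eqref{inverse}.\qed

\subsection{Proof of Proposition~\ref{p:nd}}\label{A:nd}
\emph{Step 1: an equilibrium inside each maximal end component.} For $E\in\Ec$, let $\Pi_{E,N}$ be the set of $\pi$ under which $E$ is closed and
\[
H(i,u,V_N^\pi)\le H(i,\pi(i),V_N^\pi),\qquad i\in E,\ u\in U_E(i).
\]
It is nonempty by Lemma~\ref{l:fp}. Define the finite number
\begin{equation}\label{cE}
c_E:=\limsup_{N\to\infty}\ \sup\big\{V_N^\pi(i)/\Delta_N:\ \pi\in\Pi_{E,N},\ i\in E\big\}.
\end{equation}
Apply Lemma~\ref{l:limit} to a convergent sequence of controls that attains this upper limit. Its limit $\pi^E$ keeps $E$ closed and has average reward $c_E$ on $E$. Also, $c_E\in\Lambda_C(g)$ for each recurrent class $C\subseteq E$ of $\pi^E$. By Definition~\ref{d:nd}(i), there is only one such class. Hence $c_E\in L_E(g)$, and $\pi^E$ satisfies \eqref{local} with $C=E$.

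Put $\rho:=R(c)$, write $\rho_E$ for its value on a block $E$, and let $F$ be the union of the terminal blocks. We claim that
\begin{equation}\label{star}
\rho_E\notin L_E(g)\qquad\text{for every nonterminal }E\in\Ec.
\end{equation}
Indeed, replacing $c_E$ by $\rho_E$ leaves $R(c)$ unchanged, and so produces a point of $\Tc_E$. If $\rho_E\in L_E(g)$, this point contradicts Definition~\ref{d:nd}(ii).

\emph{Step 2: truncated equilibria outside $F$.} Apply Lemma~\ref{l:fp} with $y^\pi=V_N^\pi$, with $\Pi_i=\{\pi^E(i)\}$ for $i$ in a terminal block $E$, and with $\Pi_i=\Pc(U^\rho(i))$ for $i\notin F$. Call the resulting control $\pi_N$, and let $v_N:=V_N^{\pi_N}-\Delta_N\rho$. Then $P_{\pi_N}\rho=\rho$. By Lemma~\ref{l:stop}(a) and \eqref{W}, $v_N\to W^{\pi^E}$ on each terminal $E$. By \eqref{poisson},
\begin{equation}\label{vN}
\max_{u\in U^\rho(i)}H(i,u,v_N)=H(i,\pi_N(i),v_N)=v_N(i)+b_N^{\pi_N}(i),\qquad i\notin F.
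\end{equation}
Consequently, for $i\notin F$,
\begin{align}
p_i^u\cdot v_N&\le v_N(i)+2M\quad\text{for all }u\in U^\rho(i),\label{up}\\
p_i^u\cdot v_N&\ge v_N(i)-2M\quad\text{for $\pi_N(i)$-almost all }u.\label{down}
\end{align}

\emph{Step 3: $(v_N)$ is bounded.} Otherwise, along a subsequence, $\|v_N\|\to\infty$ and $v_N/\|v_N\|\to y\ne0$. Then $y=0$ on $F$. By \eqref{up}, $p_i^u\cdot y\le y(i)$ for $i\notin F$ and $u\in U^\rho(i)$. Since $U_E(i)\subseteq U^\rho(i)$, Lemma~\ref{l:blocks}(a) shows that $y$ is constant on blocks.

Suppose that $\min y<0$, and let $B:=\{y=\min y\}$. Each block in $B$ is nonterminal, so it has an exit with $u\in U^\rho(i)$. This exit satisfies $p_i^u(B)=1$, contrary to Lemma~\ref{l:blocks}(b).

Thus $\max y>0$. Let $B:=\{y=\max y\}$, and take a block $E\subseteq B$ as in Lemma~\ref{l:blocks}(b). It is nonterminal. By compactness, $p_i^u\cdot y-y(i)$ is negative and bounded away from zero over the exits of $E$. Hence $p_i^u\cdot v_N-v_N(i)\to-\infty$ along the subsequence, uniformly over these exits. By \eqref{down}, $E$ is closed under $\pi_N$ for all large $N$ in the subsequence. It follows that $E\in\Ec$ and $\pi_N\in\Pi_{E,N}$. For such $N$ we also have $v_N>0$ on $E$, so \eqref{cE} gives $c_E\ge\rho_E$. Therefore $\rho_E=c_E\in L_E(g)$, contrary to \eqref{star}.

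\emph{Step 4: the limit is an equilibrium.} Pass to a subsequence along which $\pi_N\to\pi$ and $v_N\to v$. By \eqref{V} and Step 3, $a_N(P_{\pi_N})(g^{\pi_N}-\rho)$ is bounded. Lemma~\ref{l:taub} gives $\rho^\pi=P_\pi^*\rho=\rho$, which is excessive. We have $v=W^\pi$ on $F$, and \eqref{vN} yields
\begin{equation}\label{vlim}
\max_{u\in U^\rho(i)}H(i,u,v)=H(i,\pi(i),v)=v(i)+b^\pi(i),\qquad i\notin F.
\end{equation}
The last equality holds on $F$ as well, by \eqref{poisson}. So $v-W^\pi=P_\pi^*(v-W^\pi)$, by Remark~\ref{r:facts}(b).

Suppose that $\pi$ has a recurrent class $C$ outside $F$. It lies in a nonterminal $E\in\Ec$. Since $v-W^\pi$ is constant on $C$ and $U_C(i)\subseteq U^\rho(i)$, equation \eqref{vlim} shows that $\pi$ is a local equilibrium on $C$. Then $\rho_E\in L_E(g)$, contrary to \eqref{star}. So all recurrent classes lie in $F$, and hence $v=W^\pi$ on $\Sc$.

The inequality in Proposition~\ref{p:char}, with $\eps=0$, now holds off $F$ by \eqref{vlim}. On a terminal block $E$ it holds by Step 1, because $U^\rho(i)=U_E(i)$ there.\qed

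\subsection{Proof of Proposition~\ref{p:gen}}\label{A:gen}
\emph{Step 1: openness.} Let $g_n\to g$ and $c_n\in\Lambda_C(g_n)$, with local equilibria $\pi_n$. Since $|c_n|\le\|g_n\|$, we may pass to a subsequence along which $c_n\to c$ and $\pi_n$ converges. By \eqref{W}, the hypotheses of Lemma~\ref{l:limit} hold if $N_n$ grows fast enough. So $c\in\Lambda_{C'}(g)$ for some end component $C'\subseteq C$. There are finitely many end components, and the sets $\Tc_E$ are closed. Hence a failure of either condition in Definition~\ref{d:nd} for infinitely many $g_n$ passes to $g$.

\emph{Step 2: finitely many actions give countably many averages.} Let $A\subseteq U$ be finite. Define $\Lambda_C^A(g)$ like $\Lambda_C(g)$, with \eqref{local} replaced by this requirement: for each $i\in C$, $\supp\pi(i)\subseteq A$ and $H(i,\cdot,W^\pi)$ is constant on $\supp\pi(i)$. This set depends only on $g|_{C\times A}$. We claim that it is countable for almost every $g|_{\Sc\times A}$.

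Fix one of the finitely many possible support patterns $\sigma=\{(i,u):i\in C,\ u\in\supp\pi(i)\}$. The restrictions $\pi|_C$ with this pattern form an open subset $\Pi_\sigma$ of an affine space of dimension $|\sigma|-|C|$. By \eqref{W}, $W^\pi|_C$ is a function $W(\pi,y)$ of $\pi\in\Pi_\sigma$ and $y:=g^\pi|_C$.

This function is continuously differentiable. Indeed, on $\Pi_\sigma$ the matrices $P_\pi|_C$ are irreducible with a common period $q$. Their eigenvalues of modulus one are the $q$th roots of unity, and these are simple. So locally
\[
P_\pi^k=\sum_{\omega^q=1}\omega^k\Theta_\omega(\pi)+Z_\pi^k,\qquad k\ge1,
\]
where the spectral projections $\Theta_\omega(\pi)$ and the matrix $Z_\pi$ are smooth in $\pi$, and $Z_\pi$ has spectral radius less than one. Thus $P_\pi^*=\Theta_1(\pi)$ is smooth, and the first derivatives of $P_\pi^k$ are locally bounded uniformly in $k$. The series in \eqref{W} can therefore be differentiated term by term.

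Constancy of $H(i,\cdot,W^\pi)$ on the supports implies $g|_\sigma=\Psi(\pi,y)$, where
\[
\Psi(\pi,y)(i,u):=y(i)+h_0^\pi(i)+\big(P_\pi W(\pi,y)\big)(i)-h_0(i,u)-p_i^u\cdot W(\pi,y).
\]
The map $\Psi:\Pi_\sigma\times\R^C\to\R^\sigma$ is $C^1$ between spaces of equal dimension. By Sard's theorem, almost every point is a regular value. The preimage of a regular value is discrete, and hence countable. Since $(\pi,y)$ determines the average reward $P_\pi^*y$, the claim follows.

\emph{Step 3: ties form a null set.} We show that Definition~\ref{d:nd}, with $\Lambda^A$ in place of $\Lambda$, holds for almost every $g|_{\Sc\times A}$. Let $Z\subseteq\R^{\Sc\times A}$ be the set on which (i) fails for a given pair $C,C'$, or on which (ii) fails for a given $E$. It is a finite union of projections of relatively closed subsets of products of $\R^{\Sc\times A}$ with sets $\Pi_\sigma$. So it is $\sigma$-compact, and in particular measurable.

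Let $D=C$ in the first case and $D=E$ in the second. Adding a constant $t$ to $g$ on $D\times A$ translates $\Lambda^A_{C''}(g)$ by $t$ if $C''\subseteq D$, and leaves it unchanged if $C''\cap D=\emptyset$. By Step 2, and by Lemma~\ref{l:stop}(b) in the second case, the set $\{t:g+t1_{D\times A}\in Z\}$ is countable for almost every $g$. Fubini's theorem shows that $Z$ is null.

If $U$ is finite, take $A=U$. Since $\Lambda_C\subseteq\Lambda_C^U$, almost every $g$ is nondegenerate.

\emph{Step 4: density for compact $U$.} Fix $g\in\Cc$ and $\eta\in(0,1/2)$. By \eqref{poisson} and Lemma~\ref{l:blocks}(a), every local equilibrium on $C$, for any reward within distance $1$ of $g$, satisfies $\osc_CW^\pi\le K_1:=2K_0(M+1)$. Put
\[
\omega_i(u,a):=|f_0(i,u)-f_0(i,a)|+K_1\sum_j|p_{ij}^u-p_{ij}^a|.
\]
Only finitely many supports of $p_i^u$ are possible, and every subset of $U$ is totally bounded. So there is a finite $A\subseteq U$ such that each $(i,u)$ admits $a\in A$ with $\supp p_i^a=\supp p_i^u$ and $\omega_i(u,a)<\eta$.

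Choose $r>0$ smaller than all distances between distinct points of $A$, and so small that $a\in A$ and $\dist(u,a)<r$ imply $\supp p_i^a\subseteq\supp p_i^u$ for all $i$. For $\gamma\in(\eta,2\eta)^{\Sc\times A}$, define
\[
\psi_\gamma(i,u):=\max_{a\in A}\Big(\gamma(i,a)\big(1-\dist(u,a)/r\big)-\omega_i(u,a)\Big)^+.
\]
Then $\psi_\gamma\in\Cc$, $\|\psi_\gamma\|\le2\eta$, and $\psi_\gamma=\gamma$ on $\Sc\times A$. For every $i$ and $u\notin A$, there is $a\in A$ with
\begin{equation}\label{dom}
\supp p_i^a\subseteq\supp p_i^u,\qquad\psi_\gamma(i,u)+\omega_i(u,a)<\psi_\gamma(i,a).
\end{equation}
If $\psi_\gamma(i,u)=0$, take the point supplied by the choice of $A$. Otherwise, take a maximizer in the definition of $\psi_\gamma(i,u)$.

Let $\pi$ be a local equilibrium on $C$ for $g+\psi_\gamma$. By \eqref{dom}, each $u\in U_C(i)\setminus A$ gives a strictly smaller value of $H(i,\cdot,W^\pi)$ than some $a\in U_C(i)$. So $\pi(i)$ is supported in $A$ for $i\in C$. Hence $\Lambda_C(g+\psi_\gamma)\subseteq\Lambda_C^A(g+\psi_\gamma)$. By Step 3, $g+\psi_\gamma$ is nondegenerate for almost every $\gamma$.\qed

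\subsection{Proof of Proposition~\ref{p:unif}}\label{A:unif}
Fix $\pi,\pi'\in\Pi$ and write $Q=Q_\pi$, $Q'=Q_{\pi'}$. Let $\rho,z,W$ be the vectors $\rho^\pi,z^\pi,W^\pi$ of the discrete model. Then $Q\rho=0$ and $g^\pi=\rho-Qz/\beta$. Integration by parts gives
\[
\int_s^Te^{(t-s)Q}f_t^\pi\,dt-\rho\int_s^T\delta(t)\,dt\to\tW(s)\qquad\text{as }T\to\infty,
\]
where
\[
\beta\tW(s):=\delta(s)z+\int_s^\infty e^{(t-s)Q}z\,d\delta(t)+\beta\int_s^\infty e^{(t-s)Q}h_t^\pi\,dt.
\]
By dominated convergence, $\tW$ is continuous.

Put $w_k(t):=e^{-\beta t}(\beta t)^k/k!=\mathbb P(\tau_k\le t<\tau_{k+1})$. Then
\[
e^{tQ}=\sum_kw_k(t)P_\pi^k,\qquad\hat\delta(k)-\hat\delta(k+1)=-\int_0^\infty w_k\,d\delta,\qquad\hat h_{k+1}=\beta\int_0^\infty w_k(t)h_t\,dt.
\]
Comparison with \eqref{W} shows that $\beta\tW(0)=W$. It follows that, as $T\to\infty$,
\begin{equation}\label{cgain}
\tJ_T^{\pi'\otimes_s\pi}-\tJ_T^\pi=\Big(\int_0^se^{tQ'}Q'\rho\,dt\Big)\int_s^T\delta(t)\,dt+D(s)+o(1),
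\end{equation}
where $D(s):=\tJ_s^{\pi'}-\tJ_s^\pi+(e^{sQ'}-e^{sQ})\tW(s)$ satisfies
\[
\lim_{s\downarrow0}D(s)(i)/s=H(i,\pi'(i),W)-H(i,\pi(i),W).
\]
If $\delta$ is integrable, \eqref{cgain} and \eqref{gain} show that the left sides of \eqref{ceq} and \eqref{eq} are equal. Assume from now on that it is not.

Let $\pi$ satisfy the conditions of Proposition~\ref{p:char}. Then $Q'\rho\le0$, so the first term in \eqref{cgain} is nonpositive. If $(Q'\rho)(i)<0$, its $i$th entry tends to $-\infty$. If $(Q'\rho)(i)=0$, then $\pi'(i)$ is concentrated on $U^\rho(i)$, so $\lim_{s\downarrow0}D(s)(i)/s\le\eps$. In both cases \eqref{ceq} holds.

Conversely, assume \eqref{ceq}. Let $\pi'$ agree with $\pi$ except that $\pi'(i)=[u]$. Then $Q'\rho=(q_i^u\cdot\rho)e_i$. If $q_i^u\cdot\rho>0$, the $i$th entry of \eqref{cgain} tends to $+\infty$, which is impossible. So $\rho$ is excessive. If $q_i^u\cdot\rho=0$, the first term vanishes, and \eqref{ceq} gives the inequality in Proposition~\ref{p:char}.\qed

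\subsection{Proof of Theorem~\ref{t:no}}\label{A:no}
Proposition~\ref{p:sum} shows that (a) implies (b), and clearly (b) implies (c). Let $\sum_k\delta(k)=\infty$. We construct an MDP that violates (c).

\emph{Step 1: reward streams.} The four sequences $(\delta(k))$, $(\delta(k-1))$, $(\delta(k-2))$, and $(1)$, indexed by $k\ge3$, are linearly independent. Indeed, in a vanishing combination the last coefficient is zero, since $\delta\to0$. A nontrivial combination would then give a linear recurrence for $\delta$ with constant coefficients. A solution of such a recurrence that tends to zero decays geometrically, contrary to non-summability.

Hence there is $n$ such that the linear map
\[
a=(a_3,\dots,a_n)\mapsto\Big(\sum_k\delta(k)a_k,\ \sum_k\delta(k-1)a_k,\ \sum_k\delta(k-2)a_k,\ \sum_ka_k\Big)
\]
is onto $\R^4$. The first three entries are the values of the stream $a$ to the selves at times $0$, $1$, and $2$. The last is its undiscounted total. Choose streams with the following images:
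\begin{gather*}
a^1\mapsto(0,0,0,-1),\qquad a^2\mapsto(0,0,0,1),\qquad a^3\mapsto(-3,2,0,1),\\
a^4\mapsto(11,2,8,1),\qquad a^5\mapsto(-11,0,0,0).
\end{gather*}
Let $a^0:=0$. Fix an integer $\ell>n$ with $2\delta(\ell)\max_m\sum_k|a_k^m|\le1$. By monotonicity, $\sum_j\delta(j\ell)=\infty$. So we can fix $\theta\in(0,1)$ with
\begin{equation}\label{theta}
\sum_{j\ge1}\delta(j\ell)(1-\theta)^{j-1}>9.
\end{equation}

\emph{Step 2: the MDP.} Play proceeds in rounds of length $\ell$, each beginning in state $1$ or $4$. There are four decision states, at which $g=0$, and $U=\{0,1\}$.
\begin{center}
\begin{tabular}{c|c|l|l}
state&time in round&action $0$&action $1$\\\hline
$1$&$0$&$(a^1;1)$&state $2$ with probability $\theta$, otherwise $(a^2;1)$\\
$2$&$1$&$(a^2;1)$&state $3$\\
$3$&$2$&$(a^3;1)$&$(a^4;4)$\\
$4$&$0$&$(a^0;4)$&$(a^5;1)$
\end{tabular}
\end{center}
Here $(a;j)$ denotes a deterministic path of auxiliary states, at which actions have no effect. It pays $a_k$ at time $k$ of the round for $3\le k\le n$, pays nothing at other times, and reaches state $j$ at time $\ell$. Under the uniform control the chain is irreducible, so the MDP is communicating.

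\emph{Step 3: the incentives.} Fix a control, and let $x_i$ be the probability of action $1$ in state $i\in\{1,2,3,4\}$. A round begun in state $1$ has expected undiscounted reward $2x_1-1$. For a round begun in state $4$, this reward is $0$. The initial states of successive rounds form a two-state Markov chain whose second eigenvalue is
\[
\lambda:=1-\theta x_1x_2x_3-x_4\in(-1,1].
\]
With the convention $0\cdot(\pm\infty)=0$, put
\[
w:=(2x_1-1)\sum_{j\ge1}\delta(j\ell)\lambda^{j-1}.
\]
The series is positive, since for $\lambda<0$ it alternates with strictly decreasing terms. It is infinite when $\lambda=1$.

For $t\in\{0,1,2\}$, let $w_t\in[-\infty,\infty]$ be the limiting gain, to the self at time $t$ of the current round, from beginning the next round in state $1$ rather than $4$. She gives each reward of the $j$th later round a weight between $\delta((j+1)\ell)$ and $\delta(j\ell)$. Replacing these weights by $\delta(j\ell)$ produces $w$. The replacement errors are absolutely summable, with total at most $2\delta(\ell)\max_m\sum_k|a_k^m|\le1$. A final incomplete round contributes $o(1)$. Hence
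\[
w-1\le w_t\le w+1,\qquad t=0,1,2.
\]
The limiting advantage $G_i$ of action $1$ over action $0$ in state $i$ is
\begin{gather*}
G_1=\theta x_2\big(-3(1-x_3)+x_3(11-w_0)\big),\qquad G_2=2-x_3w_1,\\
G_3=8-w_2,\qquad G_4=w_0-11.
\end{gather*}
In a relaxed equilibrium, $G_i>0$ forces $x_i=1$, and $G_i<0$ forces $x_i=0$.

\emph{Step 4: there is no equilibrium.} Suppose that the control is a relaxed equilibrium.

If $x_3=0$, then $w_2\ge8$, so $w\ge7$. Also $G_2=2$, so $x_2=1$ and $G_1<0$. Thus $x_1=0$ and $w<0$, a contradiction. Therefore $x_3>0$. This gives $w_2\le8$, $w\le9$, and $w_0\le10$. In particular $G_4<0$, so $x_4=0$.

If $x_2=0$, then $\lambda=1$ and $w\in\{-\infty,0,\infty\}$. As $w\le9$, we get $w_1\le1$. Then $G_2>0$, a contradiction. Therefore $x_2>0$ and $G_2\ge0$.

If $x_3<1$, then $w_2=8$, so $w\ge7$ and $w_0,w_1\ge6$. From $G_2\ge0$ we get $x_3\le1/3$. Then $G_1\le\theta x_2(-2+5/3)<0$. Thus $x_1=0$ and $w<0$, a contradiction.

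So $x_3=1$. Then $G_1=\theta x_2(11-w_0)>0$, and $x_1=1$. Since $\lambda\ge1-\theta$, inequality \eqref{theta} gives $w>9$. This last contradiction proves the theorem in discrete time.

In continuous time, an integrable $\delta$ gives existence by Propositions~\ref{p:sum} and~\ref{p:unif}. If $\delta$ is not integrable, carry out the construction for $\hat\delta$ in \eqref{unif} with $\beta=1$, and set $q_i^u:=p_i^u-e_i$. By Proposition~\ref{p:unif}, this model has no relaxed equilibrium.\qed

\end{document}
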